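\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\sigmahat}{\widehat{\sigma}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\Pbar}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indist}{\overset{\mathcal{D}}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
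\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{Sharp Stability of Thompson Sampling:\\ Edgeworth Expansions under Variance Inflation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of normal-theory inference after Thompson Sampling whose posterior variance is multiplied by a factor $\gamma$. This algorithm is known to be stable as $\gamma$ diverges, but the existing theorems give no rate. We prove a joint central limit theorem for the pull counts and sample means of all $K$ arms. For any number of tied optimal arms and general sub-Gaussian rewards, we then expand the distribution of the Wald statistic of a tied arm to every order in $\gamma^{-1/2}$. The expansion gives the exact Berry--Esseen constant and shows that two-sided Wald intervals under-cover by an explicit multiple of $1/\gamma$. For subpolynomial $\gamma$, it yields corrected intervals whose coverage error is smaller than any prescribed power of $1/\gamma$. Finally, we show that additive inflation gives stability with the optimal Lai--Robbins regret constant.
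\end{abstract}

\section{Introduction}

A multi-armed bandit algorithm uses the rewards seen so far to decide which action to try next. Thompson Sampling~\cite{thompson} does this by drawing a mean for each arm from its posterior and playing the largest draw. Its regret is well understood~\cite{agrawal,lattimore}.

The data from such an experiment are often reused to estimate the arm means. The sample sizes then depend on the noise in the rewards, and when several arms are optimal the sample means need not be asymptotically normal~\cite{zhang,han}. Halder, Pan and Khamaru~\cite{hpk} proposed a remedy, \emph{Stable Thompson Sampling}, which multiplies the posterior variance by a diverging factor $\gamma_T$. Regret grows in proportion to $\gamma_T$, so this factor has to be kept small. It is about $10$ in their simulations. A limit theorem as $\gamma_T\to\infty$ does not tell the user what a given amount of inflation buys.

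In this paper we determine the error that remains for tied arms at a given inflation factor, and we show how to remove it to any order.

\subsection{Related work}

Inference from adaptive data can be based on time-uniform confidence sequences~\cite{howard} or on reweighted estimators~\cite{zhang,hadad}. A third approach keeps the ordinary Wald interval and verifies the stability condition of Lai and Wei~\cite{laiwei}. This has been done for upper confidence bound (UCB) algorithms in~\cite{kalvit,fan,khamaru}. Two lines of work within this approach are closest to ours.

The first gives \textbf{first-order limits for Thompson Sampling}. Han~\cite{han} showed that, without inflation, the unstable arms are exactly the tied optimal ones. The main theorem of~\cite{hpk} proves stability for Gaussian rewards, at most two optimal arms and $\log\log T\ll\gamma_T\ll\sqrt{\log T}$. The strongest result we know is that of Yan and Zhong~\cite{yan}. It allows sub-Gaussian noise, any number of optimal arms and $1\ll\gamma_T\ll T/(\log T)^2$. Both theorems assert convergence in probability, without a rate.

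The second gives \textbf{finer asymptotics for other algorithms}. Fan and Glynn~\cite{fan} proved central limit theorems for suboptimal pull counts under UCB and uninflated Thompson Sampling. Chen and Lu~\cite{chenlu} proved a joint central limit theorem for counts and means under two-armed UCB. Wang, Chen and Lu~\cite{wang} found the leading bias of deterministic index policies, together with a Berry--Esseen-type bound and a bias correction at ties. Their framework excludes Thompson Sampling. A Berry--Esseen upper bound for regularized mirror descent appears in~\cite{smd}. Much earlier, Woodroofe~\cite{woodroofe} and Woodroofe and Coad~\cite{coad} obtained expansions and corrected intervals for sequential designs. Those expansions hold after averaging over the parameter, so they do not describe an exact tie.

\subsection{Contributions}

Theorem~\ref{thm:clt} strengthens the stability theorems of~\cite{hpk,yan} to a sharp moment bound and a joint central limit theorem. The share of a tied arm fluctuates on the scale $\gamma_T^{-1/2}$.

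Theorem~\ref{thm:edge}, our main result, is a non-asymptotic Edgeworth expansion of arbitrary order for the Wald statistic of a tied arm. Its coefficients depend on the reward laws only through the variances of the optimal arms. We know of no earlier expansion of arbitrary order for a fully adaptive bandit algorithm at a tie. Corollary~\ref{cor:cov} derives the exact coverage errors and the corrected intervals.

Proposition~\ref{prop:add} shows that the diverging regret overhead of~\cite{hpk,yan} can be avoided on fixed Gaussian instances by a different form of inflation.

\section{Multi-armed bandit and Stable Thompson Sampling}

We fix an instance with $K\ge2$ arms. The $n$th reward of arm $a$ is $\mu_a+\sigma_a\xi_{a,n}$, where $\sigma_a>0$. The $\xi_{a,n}$ are independent and sub-Gaussian, with mean $0$, variance $1$ and a law that depends only on $a$. Lattice laws, such as Bernoulli rewards, are allowed. Put $\mustar=\max_a\mu_a$ and $\Delta_a=\mustar-\mu_a$, and label the optimal arms $\II=\{1,\dots,m\}$.

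We write $n_{a,t}$, $\muhat_{a,t}$ and $\sigmahat_{a,t}$ for the pull count, sample mean and sample standard deviation of arm $a$ after $t$ rounds. The regret is $\regret(T)=\sum_a\Delta_a\E n_{a,T}$. The standard normal density, distribution function and tail are $\phi$, $\Phi$ and $\Pbar$.

\begin{quote}
\textbf{Algorithm 1} (Stable Thompson Sampling~\cite{hpk}). The inputs are the horizon $T$ and a factor $\gamma=\gamma_T\ge1$. Play every arm once. For $t=K,\dots,T-1$, draw $\theta_{a,t+1}\sim\NN(\muhat_{a,t},\gamma/n_{a,t})$ independently over $a$, and play $A_{t+1}=\arg\max_a\theta_{a,t+1}$.
\end{quote}

\section{Statistical Inference with Stable Thompson Sampling}

Let $x_\alpha=\Phi^{-1}(1-\alpha/2)$. The Wald statistic and Wald interval of arm $a$ are
\[
V_{a,T}=\frac{\sqrt{n_{a,T}}\,(\muhat_{a,T}-\mu_a)}{\sigmahat_{a,T}},
\qquad
\mathrm{CI}_{a}=\Big[\muhat_{a,T}\pm x_\alpha\frac{\sigmahat_{a,T}}{\sqrt{n_{a,T}}}\Big].
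\]
If $\sigmahat_{a,T}$ is zero or undefined, we replace it by $1$.

\begin{definition}[\cite{laiwei}]
An algorithm is stable if each arm has deterministic numbers $n^\star_{a,T}\to\infty$ with $n_{a,T}/n^\star_{a,T}\to1$ in probability.
\end{definition}

Stability implies $V_{a,T}\indist\NN(0,1)$. Yan and Zhong~\cite{yan} proved that if $\gamma\to\infty$ and $\gamma(\log T)^2/T\to0$, then, in probability,
\begin{equation}\label{eq:lln}
\frac{n_{j,T}}{T}\to\frac1m\quad(j\in\II),
\qquad
\frac{n_{a,T}}{\gamma\log(T/\gamma)}\to\frac{2}{\Delta_a^2}\quad(a\notin\II).
\end{equation}
Even a sharp rate in~\eqref{eq:lln} would not settle the accuracy of $\mathrm{CI}_a$. A relative error $\gamma^{-1/2}$ in the sample size moves a standardized random walk by about $\gamma^{-1/4}$. We shall see that the true errors are of order $\gamma^{-1/2}$ for one-sided intervals and $\gamma^{-1}$ for two-sided ones.

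\section{Sharp Stability}

For $m\ge2$, let $M$ be the maximum of $m$ independent standard normal variables. Our results involve four constants that depend only on $m$:
\begin{gather}
\lambda=1+\frac{m(\E M^2-1)}{2(m-1)},\qquad
b=\frac{\E M}{2\lambda+1},\qquad
\kappa=\frac{2mb}{m-1},\label{eq:const}\\
v=\frac{1}{\lambda+1}\Big\{1-\Var\Big(M-\frac\kappa2M^2\Big)+b^2-3\kappa b+\frac{\kappa^2}{2}+\frac{4(\lambda-1)b^2}{m-1}\Big\}.\label{eq:v}
\end{gather}
Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, and let $J=I-\mathbf 1\mathbf 1^\top/m$ be the centering matrix. For $a\notin\II$, define $n^\star_{a,T}$ by
\begin{equation}\label{eq:nstar}
\int_0^{n^\star_{a,T}}\frac{dx}{\Pbar(\Delta_a\sqrt{x/\gamma})}=T.
\end{equation}
Constants $c,C,\gamma_0$ may depend on the instance and on fixed parameters of a statement, such as $q$ and $k$. They never depend on $T$, $t$ or $\gamma$.

\subsection{Theoretical guarantees}

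The limit statements use the condition
\begin{equation}\label{eq:gamma}
\gamma_T\to\infty\qquad\text{and}\qquad\gamma_T\le T^{1/2-\delta_0}\ \text{ for some }\delta_0>0\text{ and all large }T.
\end{equation}
It permits arbitrarily slow growth and contains the range considered in~\cite{hpk}.

\begin{theorem}[Rate of stabilization and fluctuations]\label{thm:clt}
Run Algorithm 1.
\begin{enumerate}
\item[(a)] For every $q\ge1$, all $\gamma\ge\gamma_0$, all $T\ge K$ and $j\in\II$,
\[
\Big\|\frac{n_{j,T}}T-\frac1m\Big\|_q\le C\Big(\frac1{\sqrt\gamma}+\sqrt{\frac\gamma T}\Big).
\]
Moreover, \eqref{eq:lln} holds in $L^1$ whenever $\gamma\to\infty$ and $\gamma=o(T)$.
\item[(b)] Assume~\eqref{eq:gamma}. Let $Y\in\R^K$ and $Y'\in\R^m$ be independent standard normal vectors. Then, jointly,
\begin{gather*}
(V_{a,T})_{a\le K}\indist Y,\qquad
\frac{n_{a,T}-n^\star_{a,T}}{\sqrt{n^\star_{a,T}}}\indist\frac{2\sigma_a}{\Delta_a}Y_a\quad(a\notin\II),\\
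\sqrt\gamma\,\Big(\frac{m\,n_{j,T}}T-1\Big)_{j\in\II}\indist\kappa J\Sigma\Big(Y_\II+\frac{Y'}{\sqrt{2\lambda}}\Big)\qquad(\text{if }m\ge2).
\end{gather*}
\end{enumerate}
\end{theorem}

Part (b) shows that the rate $\gamma^{-1/2}$ in part (a) is exact at a tie. It also shows that the count of a tied arm is correlated with its Wald statistic. The next theorem describes the resulting departure from normality.

\begin{theorem}[Edgeworth expansion of every order]\label{thm:edge}
Let $m\ge2$ and $j\in\II$. There are polynomials $P_1,P_2,\dots$ such that, for every $k\ge0$, all $T\ge K$ and all $\gamma_0\le\gamma\le\sqrt T$,
\begin{equation}\label{eq:edge}
\sup_{x\in\R}\Big|\prob(V_{j,T}\le x)-\Phi(x)-\phi(x)\sum_{r=1}^k\frac{P_r(x)}{\gamma^{r/2}}\Big|
\le C\Big(\frac1{\gamma^{(k+1)/2}}+\frac{(\log T)^{k+3}}{T^{1/4}}\Big).
\end{equation}
The coefficients of $P_r$ are polynomials in $\sigma_1,\dots,\sigma_m$ determined by $m$, $j$ and $r$. The polynomial $P_r$ is even for odd $r$ and odd for even $r$. The first two are
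\[
P_1(x)=b\,\sigma_j,\qquad P_2(x)=-\tfrac12v\,\sigma_j^2\,x,
\]
and $b>0$ and $v>0$ for every $m\ge2$.
\end{theorem}

The remaining polynomials are given by~\eqref{eq:Pi} and~\eqref{eq:Pr} below. Write $F_k$ for the approximating function in~\eqref{eq:edge}. Its Cornish--Fisher inverse $\mathfrak q_k(x)$ is the polynomial of degree $k$ in $\gamma^{-1/2}$ that satisfies $F_k(\mathfrak q_k(x))=\Phi(x)+O(\gamma^{-(k+1)/2})$. For example,
\[
\mathfrak q_2(x)=x-\frac{b\sigma_j}{\sqrt\gamma}+\frac{(v-b^2)\sigma_j^2}{2\gamma}\,x.
\]
Let $\widehat{\mathfrak q}_k$ be the same expression with $\sigma_i$ replaced by $\sigmahat_{i,T}$ and $\II$ by $\widehat\II=\{a:n_{a,T}\ge T/(2K)\}$. If $j\notin\widehat\II$ or $|\widehat\II|=1$, set $\widehat{\mathfrak q}_k(x)=x$.

\begin{corollary}[Coverage]\label{cor:cov}
Let $m\ge2$ and $j\in\II$. Under~\eqref{eq:gamma},
\begin{equation}\label{eq:BE}
\sup_x|\prob(V_{j,T}\le x)-\Phi(x)|=(1+o(1))\frac{b\,\sigma_j}{\sqrt{2\pi\gamma}}.
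\end{equation}
Fix $\alpha$, $x$ and $k$, and suppose instead that $\gamma_0\le\gamma_T\le T^{o(1)}$, which allows a constant factor. Then, for all large $T$,
\begin{align}
\prob(\mu_j\in\mathrm{CI}_j)&=1-\alpha-\frac{v\,\sigma_j^2\,x_\alpha\phi(x_\alpha)}{\gamma}+O(\gamma^{-2}),\label{eq:two}\\
\prob\big(V_{j,T}\le\widehat{\mathfrak q}_k(x)\big)&=\Phi(x)+O(\gamma^{-(k+1)/2}).\label{eq:corr}
\end{align}
\end{corollary}

Thus the Wald interval under-covers at order $1/\gamma$ for every number of tied arms. The interval with endpoints $\muhat_{j,T}-\widehat{\mathfrak q}_k(\pm x_\alpha)\sigmahat_{j,T}/\sqrt{n_{j,T}}$ is computed from the data alone, and it has error $O(\gamma^{-(k+1)/2})$ in each tail.

\paragraph{Regret comparison:}
For $1\ll\gamma\ll T$, Theorem~\ref{thm:clt}(a) gives $\regret(T)=(1+o(1))\gamma\log(T/\gamma)\sum_{a\notin\II}2/\Delta_a$. The regret is also $O(\gamma\log T)$ for constant $\gamma\ge\gamma_0$, by Lemma~\ref{lem:sub} below. To reduce the one-sided coverage error at a tie to a small level $\eta$, the Wald interval needs $\gamma$ of order $\eta^{-2}$. The corrected interval needs only $\gamma=O(\eta^{-2/(k+1)})$.

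If the sampling rule may be changed, stability itself needs no overhead. Inflation is useful only for arms with large counts. A small additive term dominates $1/n$ for those arms and is negligible for the others.

\begin{proposition}\label{prop:add}
Let the rewards be $\NN(\mu_a,1)$. In Algorithm 1, replace the variance $\gamma/n_{a,t}$ by $1/n_{a,t}+(\log T)^{-2}$. Then
\[
n_{j,T}=\frac Tm+O_\prob\big(\sqrt T(\log T)^C\big)\quad(j\in\II),
\qquad
\frac{n_{a,T}}{\log T}\to\frac2{\Delta_a^2}\ \text{ in }L^1\quad(a\notin\II).
\]
In particular, this rule is stable and $\regret(T)/\log T\to\sum_{a\notin\II}2/\Delta_a$.
\end{proposition}

The last limit is the constant in the lower bound of Lai and Robbins~\cite{lairobbins}. The proposition concerns a fixed instance, so it is compatible with the known conflicts between stability and worst-case regret~\cite{instab,smd}.

\subsection{Illustrative values}

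For two tied arms, $\lambda=1$, $b=1/(3\sqrt\pi)\approx0.188$ and $v=8/(9\pi)\approx0.283$. For three, $\lambda\approx1.207$, $b\approx0.248$ and $v\approx0.302$.

The simulation in~\cite{hpk} has $m=2$ and $\gamma\approx9.72$. With unit variances, Theorem~\ref{thm:clt} predicts a standard deviation $(3\pi\gamma)^{-1/2}\approx0.10$ for $n_{1,T}/T$. The approximation $F_2$ assigns $3.0\%$ and $2.3\%$ to the two nominal $2.5\%$ tails. These numbers are evaluations of our formulas with the remainder ignored. We have not run simulations.

\section{Outline of the Proofs}\label{sec:outline}

Put $\eps=\gamma^{-1/2}$ and $W_a(n)=n^{-1/2}\sum_{l\le n}\xi_{a,l}$. The state of the optimal arms is $X_t=(z_t,w_t)\in\R^m\times\R^m$, where
\[
z_{j,t}=\log(m\,n_{j,t}/t),\qquad w_{j,t}=W_j(n_{j,t}).
\]
We also write $R_t=t/\min_{j\in\II}n_{j,t}$. Let $\F_t$ be the history after $t$ rounds. We write $\prob_t$ and $\E_t$ for conditioning on it, and we then abbreviate $\theta_{a,t+1}$ to $\theta_a$. Set $p_{a,t}=\prob_t(A_{t+1}=a)$ and
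\[
\psi_a(n)=\Pbar\big(\eps(\Delta_a\sqrt n-\sigma_aW_a(n))\big),\qquad\text{so that}\quad\prob_t(\theta_a>\mustar)=\psi_a(n_{a,t}).
\]
The four lemmas below are proved in Appendix~\ref{app:key}. In all of them $K\le t\le T$ and $q\ge1$.

\subsection{Moment bounds}

\begin{lemma}\label{lem:starve}
If $\gamma\ge\gamma_0$, then $\|R_t\|_q+\|w_t\|_q\le C$.
\end{lemma}

\begin{lemma}\label{lem:sub}
Let $a\notin\II$, $\delta\in(0,1)$ and $\gamma\ge\gamma_0$. Then $\|p_{a,t}\|_q+\|\psi_a(n_{a,t})\|_q\le C\sqrt{\gamma/t}$. If $t\ge e\gamma$ and $\ell=2\gamma\log(t/\gamma)/\Delta_a^2$, then also
\[
\prob\big(n_{a,t}\le(1-\delta)\ell\big)\le C(\gamma/t)^q,\qquad\E\big(n_{a,t}-(1+\delta)\ell\big)_+\le C\gamma.
\]
\end{lemma}

Yan and Zhong~\cite{yan} identified a negative feedback among tied arms and used it in a Lyapunov argument. The next lemma is a pathwise version of that idea for one pair of arms.

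\begin{lemma}\label{lem:bal}
Suppose that $\theta_{a,t+1}\sim\NN(\muhat_{a,t},s(n_{a,t})^2)$ for a positive nonincreasing function $s$. For $i,j\in\II$,
\[
|n_{i,t}-n_{j,t}|\le\sum_{u=K}^{t-1}\sum_{l\in\{i,j\}}\frac{|\muhat_{l,u}-\mustar|}{s(n_{l,u})}+\mathfrak M_t,\qquad\text{where }\|\mathfrak M_t\|_q\le C\sqrt t.
\]
\end{lemma}

\subsection{Perturbation of a Gaussian system}

Let $m\ge2$. For independent standard normal $Z_1,\dots,Z_m$, let $\pi_j(z,y)$ be the probability that $j$ maximizes $e^{-z_i/2}(Z_i+y_i)$ over $i\le m$. Under Algorithm 1, $\pi_j(z_t,\eps\Sigma w_t)$ is the conditional probability that $\theta_j$ is the largest draw among the optimal arms. Therefore
\begin{equation}\label{eq:ppi}
0\le\pi_j(z_t,\eps\Sigma w_t)-p_{j,t}\le\sum_{a\notin\II}p_{a,t}.
\end{equation}
Put $r_j=me^{-z_j}\pi_j$. Let $\rho_{j,l}(z,y)$ be the homogeneous term of degree $l$ in its Taylor series at the origin, so that $\rho_{j,0}=1$.

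\begin{lemma}\label{lem:taylor}
We have $\lambda\ge1$ and $b>0$. With $\beta=\kappa(\lambda+\frac12)$ and $\Lambda=I+(\lambda-1)J$, the linear part of $(m\pi_j)_j$ is $\beta Jy-(\lambda-1)Jz$, and $(\rho_{j,1})_j=\beta Jy-\Lambda z$. For every $n\ge0$ and all $(z,y)$,
\[
\Big|r_j-\sum_{l\le n}\rho_{j,l}\Big|\le C(|z|+|y|)^{n+1}e^{|z|}.
\]
\end{lemma}

In logarithmic time, $X_t$ is close to a diffusion with generator
\begin{equation}\label{eq:gen}
\A=\sum_{j=1}^m\big\{(r_j-1)\partial_{z_j}+r_j\LL_j\big\},\qquad\LL_j=\tfrac12(\partial_{w_j}^2-w_j\partial_{w_j}),
\end{equation}
where $r_j=r_j(z,\eps\Sigma w)$. Linearizing gives a Gaussian system and the limit for tied arms in Theorem~\ref{thm:clt}(b).

For Theorem~\ref{thm:edge} we iterate Duhamel's formula around this Gaussian system. Such generator comparisons are classical for smooth test functions~\cite{talay,barbour}. To reach distribution functions we need estimates that remain valid at high frequencies $\omega$. Each perturbation takes at most two derivatives and costs a factor $\omega^2$. The Gaussian semigroup damps that frequency at a rate of order $\omega^2$, so the cost disappears on integrating over time.

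\section{Discussion}

At a tie, the accuracy of inference after Stable Thompson Sampling is governed by the inflation factor. A longer experiment with the same $\gamma$ does not remove the error. The error has a universal form, however, and can be corrected to any order.

The results have three limits. We prove asymptotic normality for suboptimal arms, but no Edgeworth expansion for them. The constants depend on the gaps, so the corrections are not claimed to hold uniformly over nearly tied instances. We also do not claim that the term of order $T^{-1/4}$ in~\eqref{eq:edge} is sharp.

\appendix

\section{Proof of Main Theorems}

\subsection{Theorem~\ref{thm:clt}(a)}

For Algorithm 1, the summands in Lemma~\ref{lem:bal} equal $\eps\sigma_l|w_{l,u}|$. Lemma~\ref{lem:starve} then gives $\|n_{i,t}-n_{j,t}\|_q\le C(\eps t+\sqrt t)$ for $i,j\in\II$. For $a\notin\II$, the process $n_{a,t}-\sum_{u=K}^{t-1}p_{a,u}$ is a martingale with bounded increments. Hence $\|n_{a,t}\|_q\le C\sqrt{\gamma t}$ by Lemma~\ref{lem:sub}. The identity
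\[
m\,n_{j,t}-t=\sum_{i\in\II}(n_{j,t}-n_{i,t})-\sum_{a\notin\II}n_{a,t}
\]
now proves the moment bound, at every time $t\le T$.

For $a\notin\II$, Lemma~\ref{lem:sub} at $t=T$ gives $\E|n_{a,T}-\ell|\le\delta\ell+C\gamma+C\ell\gamma/T$. If $\gamma=o(T)$, then $\ell/\gamma\to\infty$. Since $\delta$ is arbitrary, the $L^1$ convergence follows. \qed

\medskip
We record a consequence. Since $m/R_t\le e^{z_{j,t}}\le m$ and $|z|\le|e^z-1|\max(1,e^{-z})$, we have, for each fixed $n\ge1$,
\begin{equation}\label{eq:zmom}
\|e^{|z_t|}\|_q\le C,\qquad\big\|(\eps+|z_t|)^n\big\|_q\le C\big(\eps^n+\sqrt{\gamma/t}\big).
\end{equation}
For $t\ge\gamma$ the second bound follows from part (a) and H\"older's inequality. For $t<\gamma$ it follows from the first bound.

\subsection{Theorem~\ref{thm:clt}(b): optimal arms}

We use Anscombe's standard consequence of Kolmogorov's maximal inequality: if $n\to\infty$ is deterministic and $N/n\to1$ in probability, then $W_a(N)-W_a(n)\to0$ in probability. Part (a) and the law of large numbers for $\sigmahat_{j,T}$ thus give $V_{j,T}=W_j(\lceil T/m\rceil)+o_\prob(1)$ for $j\in\II$.

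Let $m\ge2$ and $D_t=mJ(n_{j,t})_{j\in\II}$. Then $D_K=0$ and $D_t/t=Jz_t+O(|z_t|^2e^{|z_t|})$. By \eqref{eq:ppi}, \eqref{eq:zmom} and Lemmas~\ref{lem:starve}, \ref{lem:sub} and~\ref{lem:taylor},
\[
\E_tD_{t+1}=\Big(1-\frac{\lambda-1}t\Big)D_t+\beta\eps J\Sigma w_t+O_{L^1}\big(\eps^2+\sqrt{\gamma/t}\big).
\]
Multiply by $((t+1)/T)^{\lambda-1}$ and sum over $t$. The terms in $D_t$ telescope up to $O(1/t)$ per step, because $(t+1)^{\lambda-1}(1-(\lambda-1)/t)=t^{\lambda-1}(1+O(t^{-2}))$ and $|D_t|\le mt$. The bounded martingale differences $D_{t+1}-\E_tD_{t+1}$ contribute $O_{L^2}(\sqrt T)$. The suboptimal arms receive $O_{L^1}(\sqrt{\gamma T})$ pulls in total. We obtain
\[
\sqrt\gamma\Big(\frac{m\,n_{j,T}}T-1\Big)_{j\in\II}=\beta J\Sigma\,\frac1T\sum_{t=K}^{T-1}\Big(\frac{t+1}T\Big)^{\lambda-1}w_t+O_{L^1}\Big(\eps+\frac\gamma{\sqrt T}\Big),
\]
and the error vanishes under~\eqref{eq:gamma}.

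For $t=\lfloor uT\rfloor$ with $u\in(0,1]$ fixed, $w_{j,t}-W_j(\lceil t/m\rceil)$ tends to zero in probability and is bounded in $L^2$. By dominated convergence we may replace $w_{j,t}$ by $W_j(\lceil t/m\rceil)$ in the average. The rounds $t\le\delta T$ contribute $O(\delta)$ in $L^1$. Donsker's theorem therefore shows that the average and $(V_{j,T})_{j\in\II}$ converge jointly to
\[
U=\int_0^1u^{\lambda-3/2}B(u)\,du\qquad\text{and}\qquad Y_\II=B(1),
\]
where $B$ is a standard Brownian motion in $\R^m$. Direct integration gives $\operatorname{Cov}(U_j,Y_j)=1/(\lambda+\frac12)$ and $\Var U_j=1/(\lambda(\lambda+\frac12))$. Hence $\beta U=\kappa(Y_\II+Y'/\sqrt{2\lambda})$, with $Y'$ standard normal and independent of $Y_\II$.

\subsection{Theorem~\ref{thm:clt}(b): suboptimal arms}

As in~\cite{fan,hpk,han}, we compare $T$ with a sum of mean waiting times between pulls. Fix $a\notin\II$ and drop it from the notation where possible. Put $N=n_{a,T}$, $\nu=n^\star_{a,T}$ and $L=\log(T/\gamma)$. Let $g(x)=1/\Pbar(\Delta\sqrt{x/\gamma})$ for $0\le x\le\nu$, and extend $g$ to $\R$ by the constants $g(0)$ and $g(\nu)$. Put $G(x)=\int_0^xg$, so that $G(\nu)=T$.

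The Mills ratio bounds in Lemma~\ref{lem:aux}(c) give $(\log g)'\ge\Delta^2/(2\gamma)$ on $(0,\nu)$, with asymptotic equality as $x/\gamma\to\infty$. Since $T/\gamma\to\infty$ forces $\nu/\gamma\to\infty$, it follows that
\begin{equation}\label{eq:gfacts}
g(\nu)\asymp\frac T\gamma,\qquad\nu\sim\frac{2\gamma L}{\Delta^2},\qquad
\max\Big\{\frac{g(\nu-x)}{g(\nu)},\frac{G(\nu-x)}T\Big\}\le e^{-\Delta^2x/(2\gamma)}\quad(0\le x\le\nu).
\end{equation}
Define the truncated waiting times $\mathfrak w(n)=\min\{1/\psi(n),g(\nu)\}$ and their sums $S(n')=\sum_{1\le n<n'}\mathfrak w(n)$.

\paragraph{Step 1: the value of $S(N)$.} We claim that
\begin{equation}\label{eq:S}
S(N)\le T+O_\prob(\eps T),\qquad S(N)\ge T-O_\prob(\eps T)\ \text{ on }\Big\{\max_{n\le N}1/\psi(n)\le g(\nu)\Big\}.
\end{equation}
Note that $S(N)=\sum_{t=K}^{T-1}\mathfrak w(n_{a,t})\I\{A_{t+1}=a\}$. Let $E_t\in\F_t$ be the event that $R_t\le\log T$, $n_{a,t}\le2\nu$, and $W_i(n_{i,t})^2\le\log T$ for all $i\le K$. With probability tending to one, all the $E_t$ hold. For $R_t$, apply Lemma~\ref{lem:starve} with $q=2$ at the times $2^lK$ and use the monotonicity of the counts. The other two conditions follow from part (a) and Lemma~\ref{lem:aux}(a).

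Put $t_1=\lceil\gamma(\log T)^6\rceil=o(\eps T)$. Lemma~\ref{lem:sub} gives $n_{a,t_1}=O_\prob(\gamma\log\log T)$. On $E_t$ we have $\log(1/\psi(n_{a,t}))\le C+C(n_{a,t}+\log T)/\gamma$. The rounds before $t_1$ therefore contribute at most $\gamma T^{o_\prob(1)}=o_\prob(\eps T)$ to $S(N)$.

Now let $t\ge t_1$, assume $E_t$, and put $d_t=C\sqrt{\gamma/t}\,(\log T)^{3/2}$. All optimal draws lie within $d_t$ of $\mustar$, except with conditional probability at most $\iota=2me^{-(\log T)^2/2}$. Thus
\[
\prob_t(\theta_a>\mustar+d_t)\Big(1-\iota-\sum_{i\notin\II}\psi_i(n_{i,t})\Big)\le p_{a,t}\le\prob_t(\theta_a>\mustar-d_t)+\iota.
\]
The argument of $\Pbar$ in $\psi(n_{a,t})$ is $O(\sqrt{\log T})$, so $\psi(n_{a,t})\ge T^{-C}$. Moving the threshold by $d_t$ moves that argument by $O(d_t\sqrt{\log T})$. This multiplies the probability by $1+O(d_t\log T)$, where $d_t\log T=o(1)$. Hence $p_{a,t}\le2\psi(n_{a,t})$ for large $T$, and Lemma~\ref{lem:sub} gives
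\[
\sum_{t\ge t_1}\I_{E_t}\Big|\frac{p_{a,t}}{\psi(n_{a,t})}-1\Big|=O_\prob\big(\sqrt{\gamma T}(\log T)^{5/2}\big)=o_\prob(\eps T).
\]
The martingale $\sum_{t\ge t_1}\I_{E_t}\mathfrak w(n_{a,t})(\I\{A_{t+1}=a\}-p_{a,t})$ has variance at most $2g(\nu)T=O(\eps^2T^2)$. Finally, $\mathfrak w\psi\le1$, with equality when there is no truncation. This proves~\eqref{eq:S}.

\paragraph{Step 2: comparison of $S$ with $G$.} Put
\[
\vartheta(n)=\big(\sqrt n-\sigma W(n)/\Delta\big)_+^2=n-2\sigma\sqrt n\,W(n)/\Delta+O(W(n)^2).
\]
Then $1/\psi(n)\le1/\Pbar(\Delta\sqrt{\vartheta(n)/\gamma})$, with equality if $\vartheta(n)>0$. If $\vartheta(n)=0$, both sides lie in $[1,2]$. So $\mathfrak w(n)=g(\vartheta(n))+O(1)$.

Let $h=2\sigma\sqrt\nu\,W(\lceil\nu\rceil)/\Delta$ and $\nu_\pm=\nu\pm\gamma L^{3/4}$, and note that $\sqrt\nu\ll\gamma L^{3/4}\ll\nu$. We have $\max_{n\le2\nu}W(n)^2=O_\prob(\log\nu)$. Kolmogorov's inequality then gives
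\begin{equation}\label{eq:theta}
\max_{n\le\nu_+}|\vartheta(n)-n+h|=O_\prob(\sqrt\nu),\qquad\max_{\nu_-\le n\le\nu_+}|\vartheta(n)-n+h|=o_\prob(\sqrt\nu).
\end{equation}
Fix $\delta>0$. With probability tending to one, $\vartheta(n)$ lies between the two numbers $n-h\pm\delta\sqrt\nu$ for all $n\in[\nu_-,\nu_+]$. For $n<\nu_-$, all three numbers lie within an integer $B=O_\prob(\sqrt\nu)$ of $n$. Since $g$ is nondecreasing, exchanging them in that range changes the sum by at most
\[
\sum_{n<\nu_-}\{g(n+B)-g(n-B)\}\le2Bg(\nu_-+B)=O_\prob\big(\eps T\sqrt L\,e^{-cL^{3/4}}\big)=o_\prob(\eps T).
\]
Replacing the sums by integrals costs at most $g(\nu)$. Moving the lower limit of integration to zero costs at most $Bg(B)$, which is again $o_\prob(\eps T)$. Also $\nu=o(\eps T)$. Thus, uniformly over integers $1\le n'\le\nu_+$,
\begin{equation}\label{eq:SG}
G(n'-h-\delta\sqrt\nu)-O_\prob(\eps T)\le S(n')\le G(n'-h+\delta\sqrt\nu)+O_\prob(\eps T).
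\end{equation}

\paragraph{Step 3: conclusion.} On the event $N\ge\nu+h+2\delta\sqrt\nu$, monotonicity of $S$ and \eqref{eq:SG} give $S(N)\ge T+\delta\sqrt\nu\,g(\nu)-O_\prob(\eps T)$. Since $\sqrt\nu\,g(\nu)\asymp\eps T\sqrt L$, \eqref{eq:S} shows that this event has vanishing probability.

On the event $N\le\nu+h-2\delta\sqrt\nu$, \eqref{eq:theta} gives $\vartheta(n)\le\nu$ for all $n\le N$, outside an event of vanishing probability. The lower bound in~\eqref{eq:S} then applies. But \eqref{eq:SG} and~\eqref{eq:gfacts} give $S(N)\le Te^{-c\delta\eps\sqrt L}+O_\prob(\eps T)$, and $(1-e^{-c\delta\eps\sqrt L})/\eps\to\infty$. So this event also has vanishing probability.

Hence $N=\nu+h+o_\prob(\sqrt\nu)$ and $V_{a,T}=W_a(\lceil\nu\rceil)+o_\prob(1)$. These approximations involve only the rewards of arm $a$. Those in the preceding subsection involve only the rewards of the optimal arms. Independence of the reward sequences gives the joint convergence. \qed

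\subsection{Theorem~\ref{thm:edge}: the expansion}

Take $j=1$.

\paragraph{Step 1: test functions.} For $\omega\in\R$ and $d\ge0$, let $\HH_d(\omega)$ consist of the functions
\[
f(z,w)=h(\eps,z,w)\,e^{\ii\omega w_1},
\]
where $h$ is a complex polynomial that is homogeneous of degree $d$ in the variables $(\eps,z)$. Let $\|f\|$ be the sum of the absolute values of the coefficients of $h$. Then
\begin{equation}\label{eq:point}
|f(z,w)|\le\|f\|(\eps+|z|)^d(1+|w|)^{\deg h}.
\end{equation}
Constants below may depend on $k$ and on $\deg h$, but not on $\omega$. Only boundedly many degrees occur for a given $k$, so a single $\gamma_0$ suffices.

Substitute $y=\eps\Sigma w$ in $\rho_{j,l}$ and define
\[
\A_l=\sum_{j=1}^m\big(\rho_{j,l+1}\partial_{z_j}+\rho_{j,l}\LL_j\big),\qquad l\ge0.
\]
The operator $\A_l$ maps $\HH_d(\omega)$ into $\HH_{d+l}(\omega)$. By Lemma~\ref{lem:taylor}, $\A_0$ generates the linear diffusion
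\[
dz=(\beta\eps J\Sigma w-\Lambda z)\,ds,\qquad dw=-\tfrac12w\,ds+dB.
\]
Let $Q_s$ be its semigroup. Started at $(z,w)$, the diffusion at time $s$ equals
\[
\big(e^{-s\Lambda}z+\eps\Psi_sw+\eps\zeta_s,\ e^{-s/2}w+\zeta'_s\big),\qquad\Psi_s=\beta\int_0^se^{-\lambda(s-u)-u/2}\,du\;J\Sigma.
\]
Here $(\zeta_s,\zeta_s')$ is centered Gaussian. Its covariance is bounded and does not involve $\eps$, and $\Var\zeta'_{1,s}=1-e^{-s}$. Since $\lambda\ge1$, we have $|e^{-s\Lambda}|+|\Psi_s|\le Ce^{-s/2}$. Let $\Pi_0$ denote expectation under the stationary law, which is that of $(\eps\zeta_\infty,\zeta'_\infty)$. Under this law $w$ is standard normal and
\begin{equation}\label{eq:cov}
\operatorname{Cov}(z,w)=\eps\beta\int_0^\infty e^{-(\lambda+1/2)s}ds\;J\Sigma=\eps\kappa J\Sigma.
\end{equation}

\paragraph{Step 2: smoothing.} For a monomial $h_0$ in $(\zeta_s,\zeta'_s)$, Gaussian integration by parts gives
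\[
\big|\E\,h_0\,e^{\ii\omega\zeta'_{1,s}}\big|\le C\big(1+|\omega|\sqrt{1-e^{-s}}\big)^{\deg h_0}e^{-\omega^2(1-e^{-s})/2}\le Ce^{-\omega^2(1-e^{-s})/4}.
\]
So if $f\in\HH_d(\omega)$, then $Q_sf=h_s(\eps,e^{-s/2}z,e^{-s/2}w)\exp(\ii\omega e^{-s/2}w_1)$ belongs to $\HH_d(e^{-s/2}\omega)$. The polynomial $h_s$ has bounded degree, and its coefficients are at most $C\|f\|e^{-\omega^2(1-e^{-s})/4}$ in modulus. Consequently, each partial derivative of $Q_sf$ in $(z,w)$ of order $n\in\{1,2,3\}$ has norm at most
\begin{equation}\label{eq:smooth}
C\|f\|(1+|\omega|)^{n-2}\,\Gamma_\omega(s),\qquad\Gamma_\omega(s)=(1+|\omega|)^2e^{-s/2-\omega^2(1-e^{-s})/4}.
\end{equation}
In particular $\|\A_lQ_sf\|\le C\|f\|\Gamma_\omega(s)$. Splitting the integrals at $s=1$ gives, uniformly in $\omega$ and $S\ge0$,
\begin{equation}\label{eq:kernel}
\int_S^\infty\Gamma_\omega(s)\,ds\le Ce^{-S/2},\qquad\int_0^Se^{s/2}\Gamma_\omega(s)\,ds\le C(1+S).
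\end{equation}
We may therefore define recursively
\begin{equation}\label{eq:Pi}
\Pi_r(f)=\sum_{l=1}^r\int_0^\infty\Pi_{r-l}(\A_lQ_sf)\,ds,\qquad r\ge1.
\end{equation}
By induction, for $f\in\HH_d(\omega)$ the number $\eps^{-d-r}\Pi_r(f)$ does not depend on $\eps$ and is at most $C\|f\|$ in modulus.

\paragraph{Step 3: one round of the algorithm.} Put $\EE_t(f)=\E f(X_t)$, and interpolate linearly to real times $u\in[K,T]$. Let $g\in\HH_d(\omega')$ with $d\le k$. Suppose its derivatives of orders one and two have norm at most $N_2$, and those of orders one to three have norm at most $N_3$. We claim that, for non-integer $u$,
\begin{equation}\label{eq:step}
\Big|u\,\partial_u\EE_u(g)-\sum_{l=0}^{k-d}\EE_u(\A_lg)\Big|\le CN_2\big(\eps^{k+1}+\sqrt{\gamma/u}\big)+CN_3/\sqrt u.
\end{equation}

Let $t=\lfloor u\rfloor$, and write $\nabla$ for the increment from $t$ to $t+1$. In every round, each $z_i$ decreases by $\log(1+1/t)$. Suppose arm $j\in\II$ is played, with count $n=n_{j,t}$ and fresh noise $\xi$. Then $z_j$ also increases by $\log(1+1/n)$, and $w_j$ becomes $(\sqrt n\,w_j+\xi)/\sqrt{n+1}$. Since $1/n\le R_t/t$, Lemma~\ref{lem:starve} gives $\|\nabla X\|_q\le Ct^{-1/2}$. It also gives, up to errors $O(t^{-3/2})$ in $L^q$,
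\[
\E_t\nabla z_j=\frac{p_{j,t}}{n_{j,t}}-\frac1t,\qquad
\E_t\nabla w_j=-\frac{p_{j,t}w_{j,t}}{2n_{j,t}},\qquad
\E_t(\nabla w_j)^2=\frac{p_{j,t}}{n_{j,t}}.
\]
All other conditional second moments of $\nabla X$ are $O(t^{-3/2})$ in $L^q$. By \eqref{eq:ppi} and Lemmas~\ref{lem:starve} and~\ref{lem:sub}, $tp_{j,t}/n_{j,t}$ differs from $r_j(z_t,\eps\Sigma w_t)$ by $O(\sqrt{\gamma/t})$ in $L^q$. The moments of $X_t$ and $X_{t+1}$ are bounded. A second-order Taylor expansion, \eqref{eq:point} and H\"older's inequality now yield
\[
t\,\E\nabla g(X)=\E\,\A g(X_t)+O\big(N_2\sqrt{\gamma/t}+N_3/\sqrt t\big),
\]
with $\A$ as in~\eqref{eq:gen}.

Next, $\LL_jg\in\HH_d(\omega')$ and $\partial_{z_j}g\in\HH_{d-1}(\omega')$, the latter being zero if $d=0$. Lemma~\ref{lem:taylor} and \eqref{eq:point} give
\[
\Big|\A g-\sum_{l=0}^{k-d}\A_lg\Big|\le CN_2(\eps+|z|)^{k+1}e^{|z|}(1+|w|)^C.
\]
By~\eqref{eq:zmom}, the mean of the right side at $X_t$ is at most $CN_2(\eps^{k+1}+\sqrt{\gamma/t})$. Finally, $\partial_u\EE_u(g)=\E\nabla g(X)$. Both $\E\nabla g(X)$ and $\E\nabla(\A_lg)(X)$ are $O(N_3/\sqrt t)$ by the mean value theorem. So we may replace $t$ by $u$, which proves~\eqref{eq:step}.

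\paragraph{Step 4: iteration.} We show that, for $0\le d\le k$, $f\in\HH_d(\omega)$ and $u\in[K,T]$,
\begin{equation}\label{eq:fourier}
\Big|\EE_u(f)-\sum_{r=0}^{k-d}\Pi_r(f)\Big|\le C\|f\|\Big\{\eps^{k+1}+\frac{\sqrt\gamma+|\omega|}{\sqrt u}(\log T)^{k-d+1}\Big\}.
\end{equation}
Put $S=\log(u/K)$. The function $s\mapsto\EE_{ue^{-s}}(Q_sf)$ is continuous and piecewise $C^1$ on $[0,S]$. Differentiate it, using $\partial_sQ_sf=\A_0Q_sf$ and \eqref{eq:step} with $g=Q_sf$. The terms in $\A_0$ cancel. Integrating, and applying \eqref{eq:smooth} and~\eqref{eq:kernel}, we get
\[
\EE_u(f)=\EE_K(Q_Sf)+\sum_{l=1}^{k-d}\int_0^S\EE_{ue^{-s}}(\A_lQ_sf)\,ds+O\Big(\|f\|\Big\{\eps^{k+1}+\frac{\sqrt\gamma+|\omega|}{\sqrt u}\log T\Big\}\Big).
\]
Since $\Pi_0(f)=\Pi_0(Q_Sf)$, the case $n=1$ of~\eqref{eq:smooth} gives $|\EE_K(Q_Sf)-\Pi_0(f)|\le C\|f\|(1+|\omega|)/\sqrt u$. This proves~\eqref{eq:fourier} for $d=k$.

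For $d<k$ we use downward induction. Apply the induction hypothesis at time $ue^{-s}$ to $\A_lQ_sf\in\HH_{d+l}(e^{-s/2}\omega)$, whose norm is at most $C\|f\|\Gamma_\omega(s)$. By~\eqref{eq:kernel}, integrating the errors costs at most one more factor $\log T$, and only on the term containing $u^{-1/2}$. Extending the integrals of the main terms from $S$ to $\infty$ costs $C\|f\|/\sqrt u$. By~\eqref{eq:Pi}, those integrals sum to $\sum_{r=1}^{k-d}\Pi_r(f)$. This proves~\eqref{eq:fourier}.

\paragraph{Step 5: the form of the terms.} For $r\ge1$ we have $\Pi_r(f)=\Pi_0(\mathcal D_rf)$, where $\mathcal D_r$ is a differential operator with real constant coefficients and no term of order zero. We prove this by induction, starting from $\mathcal D_0=I$. Gaussian integration by parts removes polynomial coefficients. So $\Pi_0(\mathcal D_{r-l}\A_lg)=\Pi_0(\mathcal Dg)$ for some operator $\mathcal D$ with constant coefficients, and taking $g=1$ shows that $\mathcal D$ has no term of order zero. By the chain rule, a derivative of $Q_sf$ of order $n\ge1$ is a linear combination of $Q_s$ applied to derivatives of $f$ of order $n$, with coefficients $O(e^{-s/2})$. Since $\Pi_0Q_s=\Pi_0$, integrating over $s$ completes the induction.

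Let $H_n$ be the monic Hermite polynomials. It follows that $\Pi_r(e^{\ii\omega w_1})=\eps^r\sum_{n\ge1}c_{r,n}(\ii\omega)^ne^{-\omega^2/2}$, a finite sum. This is the Fourier--Stieltjes transform of $\eps^rP_r\phi$, where
\begin{equation}\label{eq:Pr}
P_r=-\sum_{n\ge1}c_{r,n}H_{n-1},\qquad c_{r,n}=\frac{\Pi_r(H_n(w_1))}{n!\,\eps^r}.
\end{equation}
On polynomials, $\A_l$, $Q_s$ and $\Pi_0$ depend polynomially on $\Sigma$ and otherwise only on $m$ and $\eps$. Hence $c_{r,n}$ is a polynomial in $\sigma_1,\dots,\sigma_m$. These three operations also commute with the substitution $(\eps,w)\mapsto(-\eps,-w)$. So $c_{r,n}=0$ when $r+n$ is odd, which gives the stated parity.

\paragraph{Step 6: inversion.} Esseen's inequality~\cite[Section XVI.3]{feller} applies to a distribution function $F$ and a function $\widetilde F$ of bounded variation with the same limits at $\pm\infty$ and $|\widetilde F'|\le C$. If their Fourier--Stieltjes transforms differ by $D(\omega)$, then, for every $\delta>0$,
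\[
\sup|F-\widetilde F|\le C\delta+C\int_{|\omega|\le1/\delta}\frac{|D(\omega)|}{|\omega|}\,d\omega.
\]
Let $F$ be the distribution function of $w_{1,T}$, and take $\widetilde F=F_{k+1}$ and $\delta=\max(\eps^{k+1},T^{-1/4})$. On $|\omega|\le\delta$ the integrand is bounded, because both measures have total mass one and bounded first absolute moments. Elsewhere use~\eqref{eq:fourier} with $f=e^{\ii\omega w_1}$ and with $k+1$ in place of $k$. Since $\gamma\le\sqrt T$,
\begin{align*}
\sup|F-F_{k+1}|&\le C\Big\{\delta+\eps^{k+2}\log\frac1\delta+\Big(\sqrt\gamma\log\frac1\delta+\frac1\delta\Big)\frac{(\log T)^{k+2}}{\sqrt T}\Big\}\\
&\le C\big\{\eps^{k+1}+T^{-1/4}(\log T)^{k+3}\big\}.
\end{align*}
Also $\sup|F_{k+1}-F_k|\le C\eps^{k+1}$.

It remains to studentize. Lemma~\ref{lem:starve} gives $\prob(\min_{i\in\II}n_{i,T}<T^{5/6})\le CT^{-1/3}$. Bernstein's inequality and a union bound over sample sizes in $[T^{5/6},T]$ then give
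\begin{equation}\label{eq:sigma}
\prob\Big(\max_{i\in\II}|\sigmahat_{i,T}/\sigma_i-1|>T^{-1/3}\Big)\le CT^{-1/3}.
\end{equation}
We have $V_{1,T}=w_{1,T}\sigma_1/\sigmahat_{1,T}$ and $\sup_x|xF_k'(x)|\le C$. Replacing $w_{1,T}$ by $V_{1,T}$ thus adds an error $O(T^{-1/3})$. This proves~\eqref{eq:edge}.

\subsection{Theorem~\ref{thm:edge}: the first two coefficients}

Let $f$ be a polynomial. Since $Q_s\A_0f=\partial_sQ_sf$, definition~\eqref{eq:Pi} gives $\sum_{l=0}^r\Pi_{r-l}(\A_lf)=0$ for every $r\ge0$. Write $\Pi=\sum_r\Pi_r$ and $\rho_i=\sum_{l\ge1}\rho_{i,l}$. These identities say that $\Pi(\A f)=0$ as a formal power series in $\eps$.

Abbreviate $H_n=H_n(w_1)$, and recall that $\LL_1H_n=-\frac n2H_n$. For $n\ge1$, the choices $f=H_n$, $f=w_iH_n$ and $f=z_iH_n$ give
\begin{align}
\Pi(H_n)&=-\Pi(\rho_1H_n),\label{eq:E1}\\
(n+1)\Pi(w_iH_n)&=-\Pi\big((\rho_i+n\rho_1)w_iH_n\big)\qquad(i\ne1),\label{eq:E2}\\
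\Pi(\rho_iH_n)&=\tfrac n2\Pi(z_iH_n)+\tfrac n2\Pi(\rho_1z_iH_n).\label{eq:E3}
\end{align}
Let $e_1$ be the first basis vector and put $z^*=\kappa Je_1$. By~\eqref{eq:cov}, under $\Pi_0$ the vector $(z,y)$ equals $\eps\sigma_1w_1(z^*,e_1)$ plus a vector independent of $w_1$. So, for $h(z,y)$ homogeneous of degree $l$,
\begin{equation}\label{eq:reg}
\Pi_0(hH_n)=0\quad(n>l),\qquad\Pi_0(hH_l)=l!\,(\eps\sigma_1)^l\,h(z^*,e_1).
\end{equation}
Note that $z_1^*=2b$ and $\rho_{i,1}(z^*,e_1)=z_i^*/2$.

\paragraph{First order.} Equations \eqref{eq:E1} and \eqref{eq:reg} give $\Pi(H_1)=-b\sigma_1\eps+O(\eps^2)$, and $\Pi(H_n)=O(\eps^2)$ for $n\ge2$. Hence $P_1=b\sigma_1$.

For $i\ne1$, $w_iH_n$ is orthogonal to all linear functions under $\Pi_0$. So \eqref{eq:E2} gives $\Pi(w_iH_n)=O(\eps^2)$. Together with $w_1H_n=H_{n+1}+nH_{n-1}$, this shows that, for even $n\ge2$,
\begin{equation}\label{eq:yH}
\Pi(yH_n)=-2b\sigma_1^2\eps^2\,\I\{n=2\}\,e_1+O(\eps^3).
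\end{equation}

\paragraph{Second order.} By parity only even $n$ matter. Let $x,x'\in\R^m$ be the coefficients of $\sigma_1^2\eps^2$ in $\Pi(zH_n)$ and $\Pi(\rho H_n)$. We compute $x'$ in two ways: from~\eqref{eq:E3}, and from the Taylor series of $\rho$ with~\eqref{eq:yH}. For $n\ge4$ this gives $x'=\frac n2x=-\Lambda x$. Thus $x'=0$, and $c_{2,n}=0$ by~\eqref{eq:E1}. For $n=2$, with $\varrho_i=\rho_{i,2}(z^*,e_1)$, it gives
\begin{equation}\label{eq:lin}
x'=x+2bz^*=-2b\beta Je_1-\Lambda x+2\varrho.
\end{equation}
By~\eqref{eq:E1} and \eqref{eq:Pr}, we must show that $-x_1'=v$.

Write $m\pi_i(uz^*,ue_1)=1+\frac32z_i^*u+\varsigma_iu^2+O(u^3)$. Multiplying by $e^{-uz_i^*}$ gives $\varrho_i=\varsigma_i-(z_i^*)^2$. Since $\sum_i\varsigma_i=0$, the average of the $\varrho_i$ is $\bar\varrho=-4b^2/(m-1)$. Projecting~\eqref{eq:lin} onto $\mathbf 1$ shows that $x$ has the same average. Projecting with $J$ gives
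\[
(\lambda+1)(x_1-\bar\varrho)=2(\varrho_1-\bar\varrho)-2(2\lambda+3)b^2.
\]
As $x_1'=x_1+4b^2$, we conclude that
\begin{equation}\label{eq:x1}
-(\lambda+1)x_1'=\frac{4(\lambda-1)b^2}{m-1}+10b^2-2\varsigma_1.
\end{equation}

Adding a multiple of $\mathbf 1$ to $z$ does not change $\pi$, so we may replace $z^*$ by $\kappa e_1$ when computing $\varsigma_1$. A change of measure in the first coordinate then gives
\[
m\pi_1(u\kappa e_1,ue_1)=\E e^{\mathfrak l(u)},\qquad\mathfrak l(u)=\tfrac12\big\{\kappa u-(e^{\kappa u/2}M-u)^2+M^2\big\}.
\]
Here $\mathfrak l'(0)=M-\frac\kappa2(M^2-1)$ and $\mathfrak l''(0)=\kappa M-\frac{\kappa^2}2M^2-1$. By~\eqref{eq:const}, $\E M=(2\lambda+1)b$ and $\frac\kappa2(\E M^2-1)=2(\lambda-1)b$. Therefore
\[
2\varsigma_1=\E\big[\mathfrak l'(0)^2+\mathfrak l''(0)\big]=\Var\Big(M-\frac\kappa2M^2\Big)+9b^2+3\kappa b-\frac{\kappa^2}2-1.
\]
Substituting in~\eqref{eq:x1} gives $-x_1'=v$.

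\paragraph{Positivity.} The gradient of the maximum has unit length almost everywhere. The Gaussian Poincar\'e inequality thus gives
\[
\Var\Big(M-\frac\kappa2M^2\Big)\le\E(1-\kappa M)^2=1-6\kappa b+\kappa^2.
\]
Hence $(\lambda+1)v\ge b^2+\kappa(3b-\kappa/2)$. This is positive because $0<\kappa\le4b$. \qed

\subsection{Corollary~\ref{cor:cov}}

For~\eqref{eq:BE}, take $k=1$ in Theorem~\ref{thm:edge}. The remainder is $o(\eps)$ under~\eqref{eq:gamma}. If $\gamma\le T^{o(1)}$, the term in $T$ in~\eqref{eq:edge} is eventually smaller than any fixed power of $\eps$. Taking $k=3$ then gives~\eqref{eq:two}, because the even polynomials $P_1$ and $P_3$ cancel in $F_3(x_\alpha)-F_3(-x_\alpha)$.

To construct $\mathfrak q_k$, expand $F_k(x+\sum_{r\le k}\eps^rx_r)$ in powers of $\eps$. The coefficient of $\eps^r$ is $\phi(x)$ times the sum of $x_r$ and a polynomial in $x,x_1,\dots,x_{r-1},\sigma_1,\dots,\sigma_m$. Setting these coefficients to zero defines $\mathfrak q_k(x)$ and shows that it is polynomial in the $\sigma_i$.

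We have $\widehat\II=\II$ whenever $|n_{i,T}/T-1/m|<1/(2K^2)$ for all $i\in\II$. By Theorem~\ref{thm:clt}(a) with $q=k+1$, this fails with probability $O(\eps^{k+1})$. Together with~\eqref{eq:sigma}, this gives $\widehat{\mathfrak q}_k(x)=\mathfrak q_k(x)+O(T^{-1/3})$ outside an event of probability $O(\eps^{k+1})$. Since $F_k'$ is bounded, \eqref{eq:corr} follows from~\eqref{eq:edge}. \qed

\section{Proof of Key Lemmas}\label{app:key}

Let $\GG_t$ be generated by $\F_t$ and the entire array $(\xi_{a,n})$. The draws of round $t+1$ have the same conditional law given $\GG_t$ as given $\F_t$. For $\eta\in(0,1]$, define
\[
\Theta_\eta=\max_{a\notin\II}\sup_n\big(\sigma_a|W_a(n)|-\eta\Delta_a\sqrt n\big)_+,\qquad
\Xi_t=\Theta_1^2+\max_{j\in\II}\max_{n\le t}\big(W_j(n)^2-\log(t/n)\big)_+,
\]
with $\Theta_\eta=0$ if $m=K$. Summing Lemma~\ref{lem:aux}(a) over dyadic blocks shows that $\Theta_\eta^2$ and $\Xi_t$ have tails bounded by $Ce^{-cx}$, uniformly in $t$.

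\begin{proof}[Proof of Lemma~\ref{lem:starve}]
We may take $q$ to be an integer. Let $t\ge2K$ and $t'=\lfloor t/2\rfloor$, and let $t'\le s<t$. For $j\in\II$ we have $w_{j,s}^2\le\Xi_t+\log(3R_{t'})$, and both $\psi_j(n_{j,s})$ and $1-\psi_j(n_{j,s})$ are at least $\Pbar(\eps\sigma_j|w_{j,s}|)$. For $a\notin\II$ we have $1-\psi_a\ge\Pbar(\eps\Theta_1)$. An arm is played if its draw is the only one above $\mustar$. Using $\Pbar(x)\ge ce^{-x^2}$, we obtain
\begin{equation}\label{eq:chi}
p_{j,s}\ge\chi_t\quad(j\in\II),\qquad p_{a,s}\ge\chi_t\psi_a(n_{a,s})\quad(a\notin\II),
\end{equation}
where $\chi_t=c\exp\{-C(\Xi_t+\log R_{t'})/\gamma\}$ is $\GG_{t'}$-measurable.

Given $\GG_{t'}$, each $n_{j,t}$ therefore stochastically dominates $1+\mathrm{Bin}(t-t',\chi_t)$. For $\gamma\ge\gamma_0$, Lemma~\ref{lem:aux}(b) and the Cauchy--Schwarz inequality give
\[
\E R_t^q\le C\,\E\chi_t^{-q}\le C\big(\E e^{2qC\Xi_t/\gamma}\big)^{1/2}\big(\E R_{t'}^{2qC/\gamma}\big)^{1/2}\le C_1\big(\E R_{t'}^q\big)^{1/2}.
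\]
Since $R_t\le2K$ for $t<2K$, induction yields $\E R_t^q\le\max\{C_1^2,(2K)^q\}$. The same display shows that $\E\chi_t^{-q}\le C$. Finally, $w_{j,t}^2\le\Xi_t+\log R_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Take $\gamma_0\ge2K$ and $t\ge e\gamma$. For the lower tail, choose $\eta$ with $(1+\eta)^3(1-\delta)\le1-\delta/2$. For $n\le(1-\delta)\ell$, Lemma~\ref{lem:aux}(c) gives
\[
\psi_a(n)\ge\Pbar\big(\eps(1+\eta)\Delta_a\sqrt n+\eps\Theta_\eta\big)\ge c(\gamma/t)^{1-\delta/2}e^{-C\Theta_\eta^2/\gamma}=:p.
\]
By~\eqref{eq:chi}, each round in $(t',t]$ plays arm $a$ with conditional probability at least $\chi_tp$, until the count exceeds $(1-\delta)\ell$. For an integer $q'\ge4q/\delta$, Markov's inequality and Lemma~\ref{lem:aux}(b) give
\[
\prob\big(n_{a,t}\le(1-\delta)\ell\big)\le C\,\E\Big(\frac{\ell}{t\chi_tp}\Big)^{q'}\le C\big\{(\gamma/t)^{\delta/2}\log(t/\gamma)\big\}^{q'}\le C(\gamma/t)^q.
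\]

Now let $\eta<1/2$ and $s\ge K$. Both $p_{a,s}$ and $\psi_a(n_{a,s})$ are at most
\begin{equation}\label{eq:upper}
\prob_s(\theta_a>\mustar-\eta\Delta_a)+U_s\le\exp\Big\{-\frac{(1-2\eta)^3\Delta_a^2n_{a,s}}{2\gamma}+\frac{C\Theta_\eta^2}\gamma\Big\}+U_s,
\end{equation}
where $U_s=\prob_s(\theta_1\le\mustar-\eta\Delta_a)$ and we used Lemma~\ref{lem:aux}(c). A fourth-moment bound gives $U_s\le C\{\gamma R_s(1+|w_s|^2)/s\}^2$. Hence $\|U_s\|_q\le C\min\{1,(\gamma/s)^2\}$.

Choose $\eta$ with $(1-2\eta)^3\ge2/3$. On the event $n_{a,t}>3\ell/4$, the exponential in~\eqref{eq:upper} at $s=t$ is at most $\sqrt{\gamma/t}\,e^{C\Theta_\eta^2/\gamma}$. The complementary event has probability at most $C(\gamma/t)^q$. This proves the first assertion of the lemma, which is trivial for $t<e\gamma$.

Lastly, choose $\eta$ with $(1-2\eta)^3(1+\delta)\ge1$. Then~\eqref{eq:upper} gives
\[
\E\big(n_{a,t}-(1+\delta)\ell\big)_+\le1+\sum_{s=K}^{t-1}\E\big[p_{a,s}\I\{n_{a,s}\ge(1+\delta)\ell\}\big]\le1+C\gamma+\sum_{s=K}^{t-1}\E U_s\le C\gamma.\qedhere
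\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Suppose that $n_{i,u}\ge n_{j,u}$, and recenter the draws $\theta_i$ and $\theta_j$ at $\mustar$. Lemma~\ref{lem:pair}, applied conditionally on the other draws, shows that $i$ then wins with no greater probability than $j$. Shifting a normal law by $x$ standard deviations changes it by at most $|x|/2$ in total variation. Undoing the recentering, we find
\[
p_{i,u}-p_{j,u}\le\sum_{l\in\{i,j\}}\frac{|\muhat_{l,u}-\mustar|}{s(n_{l,u})}.
\]
The difference $n_{i,u}-n_{j,u}$ starts at zero and has steps in $\{-1,0,1\}$. By symmetry, assume that it is positive at time $t$, and sum its increments from its last zero. The predictable part is bounded by the display. The martingale part is at most twice the running maximum of the absolute value of a martingale with increments bounded by $2$. That maximum has $L^q$ norm at most $C\sqrt t$ by Burkholder's inequality.
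\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Clearly $\E M>0$. Integration by parts gives
\[
\E M^2-1=m\int(x^2-1)\phi\,\Phi^{m-1}\,dx=m(m-1)\int x\,\phi^2\,\Phi^{m-2}\,dx\ge0.
\]
Hence $\lambda\ge1$ and $b>0$.

The function $\pi_j$ is the integral of $\prod_ie^{z_i/2}\phi(e^{z_i/2}x_i-y_i)$ over the fixed set $\{x_j=\max_ix_i\}$, so it is smooth. The linear part of $m\pi_j$ is the conditional mean of $\sum_i\{y_iZ_i-z_i(Z_i^2-1)/2\}$ given that $Z_j$ is largest. Under this conditioning $Z_j$ has the law of $M$. By symmetry, $\sum_iZ_i$ and $\sum_i(Z_i^2-1)$ still have mean zero. The linear part is therefore
\[
\frac m{m-1}\Big\{\E M\,(Jy)_j-\frac{\E M^2-1}2(Jz)_j\Big\}=\beta(Jy)_j-(\lambda-1)(Jz)_j.
\]
Multiplying by $e^{-z_j}$ gives $\rho_{j,1}$. The remainder bound is Taylor's theorem when $|z|+|y|\le1$. Otherwise it follows from $0\le r_j\le me^{|z|}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:add}}

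Put $s(n)^2=1/n+(\log T)^{-2}$, and let $\muhat_a(n)$ be the mean of the first $n$ rewards of arm $a$.

\paragraph{Upper bound for suboptimal arms.} Fix $a\notin\II$ and $\eta\in(0,\Delta_a/2)$. Let $G_i(n)=\Phi((\muhat_i(n)-\mustar+\eta)/s(n))$ be the probability that the draw of arm $i$ after $n$ pulls exceeds $\mustar-\eta$. We use the decomposition of Agrawal and Goyal~\cite{agrawal}, in the form of~\cite[Theorem 36.2]{lattimore}. It holds for any rule that plays the largest of independent draws whose laws depend only on the respective arm's own rewards. Counting the initial pull, it states that
\[
\E n_{a,T}\le2+\sum_{n=1}^T\E\Big[\frac1{G_1(n)}-1\Big]+\sum_{n=1}^T\prob\big(G_a(n)>1/T\big).
\]
We have $G_a(n)\le1/T$ whenever $\muhat_a(n)\le\mu_a+\eta$ and $2s(n)^2\log T\le(\Delta_a-2\eta)^2$. The second sum is thus at most $(2+o(1))\log T/(\Delta_a-2\eta)^2+C$.

For the first sum, put $x_n=\muhat_1(n)-\mustar+\eta\sim\NN(\eta,1/n)$. If $x_n<0$, then $G_1(n)\ge\Phi(\sqrt n\,x_n)$. This case contributes at most
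\[
\int_0^\infty\frac{\phi(x+\eta\sqrt n)}{\Pbar(x)}\,dx\le e^{-n\eta^2/2}\int_0^\infty C(1+x)e^{-\eta x}\,dx\le Ce^{-n\eta^2/2}.
\]
If $x_n\ge0$, then $1/G_1(n)-1\le2\Pbar(x_n/s(n))$. The mean of this bound is
\[
2\Pbar\Big(\frac\eta{\sqrt{2/n+(\log T)^{-2}}}\Big)\le2e^{-n\eta^2/8}+2e^{-\eta^2(\log T)^2/4}.
\]
So the first sum is bounded in $T$. Letting $\eta\downarrow0$ gives $\limsup\E n_{a,T}/\log T\le2/\Delta_a^2$.

\paragraph{Lower bound for suboptimal arms.} By Lemma~\ref{lem:aux}(a), with probability tending to one we have $W_i(n)^2\le C\log\log T$ for all $i\le K$ and $n\le T$. Condition on a reward array with this property. Since $s(n)\ge n^{-1/2}$, the argument for~\eqref{eq:chi} gives
\[
p_{j,t}\ge(\log T)^{-C}\quad(j\in\II),\qquad p_{a,t}\ge(\log T)^{-C}\,\Pbar\big(\Delta_a\sqrt{n_{a,t}}+\sqrt{C\log\log T}\big).
\]
For large $T$, the second bound is at least $T^{-1+\delta/2}$ while $n_{a,t}\le2(1-\delta)\log T/\Delta_a^2$. By comparison with a binomial variable, $n_{a,T}$ exceeds that level with probability tending to one. Combined with the upper bound on the mean, this gives convergence in $L^1$.

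\paragraph{Optimal arms.} On the same event, Lemma~\ref{lem:aux}(b) bounds the conditional mean of $1/n_{j,t}$ by $(\log T)^C/(t-K+1)$. Each summand in Lemma~\ref{lem:bal} is at most $\log T\sqrt{C\log\log T/n_{l,u}}$. Hence $n_{i,T}-n_{j,T}=O_\prob(\sqrt T(\log T)^C)$ for $i,j\in\II$. The suboptimal arms receive $O_\prob(\log T)$ pulls, and the claim follows. \qed

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:pair}
Let $U$ and $U'$ be independent centered normal variables with $\Var U\ge\Var U'>0$. For every $x_0\in[-\infty,\infty)$,
\[
\prob\big(U>\max(U',x_0)\big)\ge\prob\big(U'>\max(U,x_0)\big).
\]
\end{lemma}

\begin{proof}
Let $f$ be the joint density of $(U,U')$ and put $g(x,y)=f(x,y)-f(y,x)$. The difference of the two probabilities is the integral of $g$ over $\{x>y,\ x>x_0\}$. On this set, $g\ge0$ where $x+y>0$ and $g\le0$ where $x+y<0$. The reflection $(x,y)\mapsto(-y,-x)$ preserves area and changes the sign of $g$. It maps the second part into the first, because $-y>x>x_0$ there. So the integral is nonnegative.
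\end{proof}

\begin{lemma}\label{lem:aux}
The following bounds hold.
\begin{enumerate}
\item[(a)] For $N\ge1$ and $x\ge0$, $\prob(\max_{N/2<n\le N}W_a(n)^2>x)\le2e^{-cx}$.
\item[(b)] If $B\sim\mathrm{Bin}(N,p)$ and $q\ge1$ is an integer, then $\E(1+B)^{-q}\le q!/((N+1)p)^q$.
\item[(c)] For $x>0$, $x\le\phi(x)/\Pbar(x)\le x+1/x$. For $x,y\ge0$ and $\eta\in(0,1/2)$,
\[
\Pbar(x+y)\ge c_\eta e^{-(1+\eta)x^2/2-C_\eta y^2},\qquad\Pbar(x-y)\le e^{-(1-2\eta)x^2/2+C_\eta y^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Doob's maximal inequality applied to the exponential of a sub-Gaussian random walk. For (b), note that $q!(1+B)^q\ge(B+1)\cdots(B+q)$. The binomial theorem bounds the mean of the reciprocal of this product by $1/(p^q(N+1)\cdots(N+q))$.

The first assertion of (c) is the usual Mills ratio bound. It implies $\Pbar(u)\ge c_\eta e^{-(1+\eta/2)u^2/2}$ for $u\ge0$. The remaining assertions follow from this, from $\Pbar(u)\le e^{-u_+^2/2}$, and from Young's inequality applied to $2xy$.
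\end{proof}

\end{document}
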